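# A Short Proof of Truthfulness for the Logarithmic Peer Truth Serum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Logarithmic Peer Truth Serum of Radanovic and Faltings, which pays a sensor the logarithm of the ratio between the local and global frequencies of its report. Their main theorem concerns the limit of a large network whose measurements are conditionally independent, fully supported and stochastically relevant. It states that honesty is a strict Bayes-Nash equilibrium with strictly positive expected payoff. Under the same assumptions, we obtain both claims by taking the expectation of a single instance of $\log t\le t-1$. No result on scoring rules or divergences is used. We also show that, with smoothed frequencies, the conclusions hold for all sufficiently large local and global samples if and only if the logarithms of the global probabilities are integrable.

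**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics; Theory

**Keywords:** Mechanism Design; Peer Prediction; Participatory Sensing

## 1. INTRODUCTION

A center that buys pollution readings from privately owned sensors usually has nothing to check them against except other readings. Radanovic and Faltings [10] showed that this can be enough. Their *Logarithmic Peer Truth Serum* (logarithmic PTS) rewards a value for being more frequent near the reporting sensor than across the whole area. In their model, and in the limit of a large network, a sensor among honest sensors strictly prefers to be honest and expects a positive reward [10, Theorem 1].

The existing argument is a reduction to forecasting. Each report is converted into a posterior belief about a hidden local state. These beliefs are compared using Kullback-Leibler (KL) divergence, separately for each global state, and the comparisons are then averaged.

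We show that the reduction can be skipped. The weighted gain from a lie is bounded, state by state, by a quantity of mean zero, and the mean is zero simply because local frequencies average to global ones. The resulting proof has three features:

- It consists of one pointwise inequality and one expectation, with no manipulation of posterior densities.
- Strict truthfulness and positive payoff follow together, as does the bound on collusive misreporting from [10].
- It keeps the full generality of the theorem: any finite set of at least two pollution levels, arbitrary hidden states, private beliefs, and probabilities arbitrarily close to zero.

The proof is in Section 5.1. As in [10], payoffs there are computed from limiting frequencies. Section 6 is a supplement that determines when this describes large finite networks.

## 2. RELATED WORK

We restrict attention to truthfulness proofs for logarithmic ratio scores, which go back to Prelec's Bayesian Truth Serum (BTS) [9].

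The closest work is [10] itself. Its formal proof inverts the score by Bayes' rule, factors the joint posterior of the hidden states, and splits the inner integral into two KL divergences. One gives truthfulness and the other gives positivity. The discussion before that proof sketches the shortest earlier argument known to us: invert the score, then invoke strict properness of the logarithmic scoring rule once for each claim. Both versions consist of a reduction followed by an appeal to Gibbs' inequality, the positivity of KL divergence.

Later work on related mechanisms uses similar tools. Kong and Schoenebeck rederive the guarantees of BTS through mutual information [5] and use pointwise mutual information as a payment [4]. Schoenebeck and Yu [11] use the logarithmic scoring rule to obtain strongly truthful mechanisms for three agents. Mytsyk, Zhang and Krishnamurthy [7] analyze the large population limit of BTS by KL divergences between posteriors, assuming probabilities bounded away from zero.

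The device we use is classical. The bound $\log t\le t-1$ is the textbook route to Gibbs' inequality [3], and it underlies the variational formula for KL divergence [8] used in [4]. Proving logarithmic optimality by showing that an expected ratio is at most one comes from portfolio theory [1]. It is also the numeraire property of likelihood ratios [6, Example 2.2]. Our contribution is to apply this device directly to the frequencies in the logarithmic PTS, which removes the reduction.

## 3. PRELIMINARIES

We use the model of [10]. Fix a sensor $s$. All probabilities and expectations refer to its own belief, which need not be shared by other sensors or known to the center.

The sensor measures a value $X$ in a finite set $\mathcal X$ with $|\mathcal X|\ge2$. There is a hidden global state $\Gamma$ and a hidden local state $\Lambda$. For $y\in\mathcal X$, define the random variables

$$p_y=Pr(X=y\mid\Lambda,\Gamma),\qquad q_y=Pr(X=y\mid\Gamma)=E[p_y\mid\Gamma].$$

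The sensor has a set $P$ of nearby *peers* and a set $\sigma$ of distant *reference sensors*. The assumptions are as follows.

- *Conditional independence.* Given $(\Lambda,\Gamma)$, the measurements of $s$ and its peers are independent with distribution $p$. Given $\Gamma$, those of $s$ and its reference sensors are independent with distribution $q$.
- *Full support.* Every $p_y$, and hence every $q_y$, is positive.
- *Stochastic relevance.* For distinct nonempty sets $A,B\subseteq\mathcal X$, the distributions $Pr(\Lambda\mid X\in A,\Gamma)$ and $Pr(\Lambda\mid X\in B,\Gamma)$ differ. It is enough that they differ with positive probability over $\Gamma$.

For a nonempty set $A$, put

$$R_A=\frac{\sum_{y\in A}p_y}{\sum_{y\in A}q_y},$$

and write $R_y$ for $R_{\{y\}}$. Then $E[R_A\mid\Gamma]=1$ and $R_{\mathcal X}=1$. Since $Pr(\Lambda\mid X\in A,\Gamma)=R_A\cdot Pr(\Lambda\mid\Gamma)$, stochastic relevance reads

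$$Pr(R_A\ne R_B)>0\quad\text{whenever }A\ne B.\tag{1}$$

## 4. LOGARITHMIC INEQUALITY

Logarithms are natural. The only inequality behind the incentive results is

$$\log t\le t-1\quad(t>0),\qquad\text{with equality only at }t=1.\tag{2}$$

It holds because $t-1-\log t$ vanishes at $1$ and has derivative $1-1/t$, which is negative for $t<1$ and positive for $t>1$.

## 5. LOGARITHMIC PEER TRUTH SERUM

Let $\mathbf x_{local}(y)$ and $\mathbf x_{global}(y)$ be the fractions of sensors in $P$ and in $\sigma$ that report $y$. If sensor $s$ reports $y$, the mechanism of [10] pays it

$$\log\frac{\mathbf x_{local}(y)}{\mathbf x_{global}(y)}.$$

Suppose the other sensors are honest. By the law of large numbers, the two fractions tend almost surely to $p_y$ and $q_y$ as $|P|,|\sigma|\to\infty$, so the limiting score is $\log R_y$. A sensor that measures $x$ and reports $y$ therefore has expected payoff

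$$U(y\mid x)=E[\log R_y\mid X=x]=\frac{E[p_x\log R_y]}{Pr(X=x)}.$$

This is the payoff analyzed in [10], and the one meant throughout this section. The proof below also shows that it is well defined, although a lie may have payoff $-\infty$.

### 5.1 Truthful Reporting

A payment of zero is the score of the constant ratio $1$. Both claims of the theorem thus say that $R_x$ beats a competing ratio, and one calculation handles every competitor.

**THEOREM 1** (Radanovic and Faltings [10]). *Under the assumptions of Section 3, in the large network limit, honest reporting is a strict Bayes-Nash equilibrium of the logarithmic PTS with strictly positive expected payoffs. That is, for all $x\in\mathcal X$ and $y\ne x$,*

$$U(x\mid x)>U(y\mid x)\qquad\text{and}\qquad U(x\mid x)>0.$$

**PROOF.** Let $R$ be either $R_y$ or $R_{\mathcal X}=1$. Apply (2) to $t=R/R_x$ and multiply by $p_x=q_xR_x$:

$$p_x\log R\;\le\;p_x\log R_x+(q_xR-p_x).\tag{3}$$

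By (1), this is strict with positive probability. The term in parentheses has mean zero, because $q_xR$ and $p_x$ both have conditional mean $q_x$ given $\Gamma$. The term $p_x\log R_x$ is integrable, because its absolute value is at most $p_x(1/p_x+1/q_x)=1+R_x$. Taking expectations gives

$$E[p_x\log R]<E[p_x\log R_x].$$

After division by $Pr(X=x)$, the two choices of $R$ give the two claims. □

A randomized report earns an average of the values $U(y\mid x)$, so any positive probability of lying is also strictly worse. The argument applies to each sensor with its own belief.

As an example, take two levels $x,y$, a constant $\Gamma$, and two equally likely local states in which $p_x=0.1$ and $p_x=0.3$. The weighted gain from lying, $p_x\log(R_y/R_x)$, is about $0.081$ in the first state and $-0.162$ in the second. Inequality (3) bounds these gains by $0.125$ and $-0.125$, which cancel.

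Little more can be removed, since Theorem 1 contains Gibbs' inequality. Let $a\ne b$ be positive probability vectors. Take $\Gamma$ constant and $X$ uniform on $\{x,y\}$, and let $\Lambda$ have distribution $a$ given $x$ and $b$ given $y$. The assumptions hold, and

$$U(x\mid x)-U(y\mid x)=\sum_i a_i\log\frac{a_i}{b_i}.$$

Every proof of the theorem must therefore establish or cite Gibbs' inequality. The proof above obtains the whole theorem by the two steps normally spent on this special case: apply (2) and average.

### 5.2 Heuristic Reporting

The other incentive properties in [10] follow just as quickly. A *heuristic* sensor takes no measurement and independently draws its report from a fixed distribution $\pi$.

**PROPOSITION 1** ([10]). *In the setting of Theorem 1, if all sensors use the same heuristic, their expected payoff is zero. A heuristic sensor among honest sensors has strictly negative expected payoff.*

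**PROOF.** In the first case, both frequencies of a report $y$ with $\pi(y)>0$ tend to $\pi(y)$, so its score tends to $0$. In the second case, (1) and (2) give $E[\log R_y]<E[R_y-1]=0$ for every $y$. □

### 5.3 Misreporting

Sensors may also agree on a function $\rho:\mathcal X\to\mathcal X$ and apply it to their measurements before reporting. This only supplies another competing ratio.

**PROPOSITION 2** ([10]). *In the setting of Theorem 1, suppose all sensors report according to $\rho$. A sensor that measures $x$ expects at most $U(x\mid x)$. Equality holds for every $x$ if and only if $\rho$ is a bijection.*

**PROOF.** Let $A=\rho^{-1}(\rho(x))$. By the law of large numbers, the limiting score of the report $\rho(x)$ is $\log R_A$. If $A=\{x\}$, this is the honest score. Otherwise, the proof of Theorem 1 with $R=R_A$ shows that its expectation given $X=x$ is strictly smaller. All these sets $A$ are singletons exactly when $\rho$ is a bijection. □

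## 6. FINITE NETWORKS

The derivation of $U$ in [10] moves a limit inside an expectation. We now give a condition under which this is valid, and show that truthfulness can fail in arbitrarily large networks whenever the condition does not hold.

Let $n=|P|$ and $m=|\sigma|$. To avoid zero frequencies, [10] suggests either counting the sensor's own report or applying Laplace smoothing. If $N$ peers agree with the sensor, the local frequency becomes

$$\frac{N+1}{n+1}\qquad\text{or}\qquad\frac{N+\alpha}{n+|\mathcal X|\alpha},$$

where we hold $\alpha>0$ fixed. The global frequency is treated likewise. Under either rule, let $U_{n,m}(y\mid x)$ be the expected score against honest sensors.

**PROPOSITION 3.** *Under the assumptions of Section 3, suppose that*

$$E[\log(1/q_y)]<\infty\quad\text{for all }y\in\mathcal X.\tag{4}$$

*Then $U_{n,m}(y\mid x)\to U(y\mid x)$ for all $x,y$ as $n,m\to\infty$ at any relative rate. Hence the inequalities of Theorem 1 hold for $U_{n,m}$ once $n$ and $m$ exceed a threshold that depends on the sensor's belief. If (4) fails, then for every $n$ some lie is profitable for all sufficiently large $m$.*

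**PROOF.** Let $N$ be binomial with parameters $n$ and $r>0$, and put $\hat r=(N+1)/(n+1)$. Then $E[\hat r]\le r+1/(n+1)$, and a standard calculation [2] gives

$$E[1/\hat r]=\sum_{j=0}^n\binom{n+1}{j+1}r^j(1-r)^{n-j}\le\frac1r.$$

Jensen's inequality, applied to $1/\hat r$ and to $\hat r$, yields

$$\log r\le E[\log\hat r]\le\log\Big(r+\frac1{n+1}\Big).$$

Write $E_x$ for expectation given $X=x$. Apply these bounds to the peers given $(X,\Lambda,\Gamma)$, with $r=p_y$, and to the $m$ reference sensors given $(X,\Gamma)$, with $r=q_y$. The upper bounds are at most $\log2$ and decrease to the lower bounds. For a report $y$, monotone convergence therefore gives

$$E_x[\log\mathbf x_{local}(y)]\to E_x[\log p_y],\qquad E_x[\log\mathbf x_{global}(y)]\to E_x[\log q_y],\tag{5}$$

with limits in $[-\infty,0]$. Switching to Laplace smoothing changes each logarithm by a uniformly bounded amount. This amount tends to zero almost surely, since the counts tend to infinity. So (5) holds under both rules.

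Now $U_{n,m}(y\mid x)$ is the difference of the two sequences in (5). Their terms are finite, the first depending only on $n$ and the second only on $m$. Under (4) the second limit is finite, so the difference tends to $U(y\mid x)$. The finitely many strict inequalities of Theorem 1 then persist for large $n,m$.

If (4) fails for $y$, then $E_x[\log q_y]=-\infty$ for some $x$. On the other hand,

$$E_x[\log(1/q_x)]\le E_x[1/q_x]=\frac1{Pr(X=x)}<\infty,$$

so $x\ne y$. Fix $n$ and let $m\to\infty$. By (5), $U_{n,m}(x\mid x)$ stays bounded while $U_{n,m}(y\mid x)\to+\infty$. □

Condition (4) is automatic if $\Gamma$ takes finitely many values or the probabilities are bounded away from zero. It does not follow from Section 3 alone. For example, take two levels $x,y$, let $Pr(\Gamma=j)=2^{-j}$ for $j\ge1$, let $\Lambda$ be uniform on $\{1,2\}$ and independent of $\Gamma$, and set $p_y=\Lambda\exp(-2^\Gamma)$. Stochastic relevance holds because $R_x<1<R_y$ when $\Lambda=2$, yet

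$$E[\log(1/q_y)]=\sum_{j\ge1}2^{-j}\big(2^j-\log\tfrac32\big)=\infty.$$

Theorem 1, which concerns the limiting score, does not require (4).

## 7. CONCLUSION

In the large network model of [10], strict truthfulness and positive payoff are both obtained by taking the expectation of inequality (3). The calculation needs only that local frequencies average to global ones, and stochastic relevance makes it strict. The same inequality covers collusion on a common reporting function. For smoothed frequencies, condition (4) is exactly what carries the theorem over to all sufficiently large local and global samples.

## REFERENCES

[1] R. Bell and T. M. Cover. Game-theoretic optimal portfolios. *Management Science*, 34(6):724–733, 1988.

[2] M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association*, 67(338):429–431, 1972.

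[3] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[4] Y. Kong and G. Schoenebeck. Water from two rocks: Maximizing the mutual information. In *Proceedings of the ACM Conference on Economics and Computation (EC'18)*, 2018. arXiv:1802.08887.

[5] Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019. arXiv:1605.01021.

[6] M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810, 2024.

[7] S. Mytsyk, Y. Zhang, and V. Krishnamurthy. Mitigating LLM sycophancy with RL-based fine-tuning: Bayesian Truth Serum approach. arXiv:2608.25267, 2026.

[8] X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11):5847–5861, 2010.

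[9] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306(5695):462–466, 2004.

[10] G. Radanovic and B. Faltings. Incentive schemes for participatory sensing. In *Proceedings of the 14th International Conference on Autonomous Agents and Multiagent Systems (AAMAS'15)*, 2015.

[11] G. Schoenebeck and F.-Y. Yu. Two strongly truthful mechanisms for three heterogeneous agents answering one question. *ACM Transactions on Economics and Computation*, 10(4), 2022.
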